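\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,fullpage,mathptmx}
\newcommand{\eop}{~\raisebox{-0.7ex}{\hbox{\small$\Box$}}}

\begin{document}
\title{Kolmogorov complexity relative to a partial oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Muchnik, Mezhirov, Shen and Vereshchagin showed that every Borel $O(1)$-stable property of relativized Kolmogorov complexity has the same truth value for all sufficiently powerful oracles. We ask what is left of the theory if the oracle is a partial function, so that a machine asking a question outside its domain waits forever. Optimal decompressors still exist, but the basic laws no longer stabilize. Above every oracle we construct a partial oracle for which the Kolmogorov--Levin formula holds (with error logarithmic in the lengths) and yet every polymatroid is a limit of normalized complexity profiles. The linear inequalities valid for this oracle are exactly the Shannon-type ones, so symmetry of information does not imply the Zhang--Yeung inequality. We also find all linear inequalities that hold with logarithmic precision for every partial oracle. For unconditional complexities they are generated by monotonicity and subadditivity. For Levin's counting version of complexity, over the oracles for which it is defined, they are generated by Shearer's inequalities.
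\end{abstract}

\section{Partial oracles}
\label{sec:partial}

Let $A$ be a partial function from binary strings to binary strings. A machine uses $A$ as a \emph{partial oracle} in the following way: it asks a question $u$ and continues when it receives $A(u)$. If $A(u)$ is undefined, the computation never ends. We write $B\le A$ if the partial function $B$ is computed by such a machine~\cite{sasso}. For total functions this is Turing reducibility, and every partial oracle lies below a total one.

There is a universal machine of this kind, so Kolmogorov's definition applies without change. We get a plain conditional complexity $C^A(x|y)$, defined up to $O(1)$, and $B\le A$ implies $C^A\le C^B+O(1)$. As usual, $C^A(x)$ is the complexity with the empty condition $\Lambda$. We write $|x|$ for the length of $x$ and $\#K$ for the size of a set $K$. For a tuple $x_1,\dots,x_s$ and a subset $I$ of $[s]=\{1,\dots,s\}$, the string $x_I$ encodes $I$ and all $x_i$ with $i\in I$.

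By the main proposition of~\cite{game}, a Borel property of the complexity function that is insensitive to $O(1)$ changes is either true for all sufficiently powerful total oracles or false for all of them. This is offered there as the reason why the laws of complexity relativize. \emph{Which of these laws hold for sufficiently powerful partial oracles?}

The first law to test is the Kolmogorov--Levin formula (symmetry of information):
\begin{equation}\label{eq:kl}
C^A(v,w)=C^A(v)+C^A(w|v)+O(\log n)\qquad\text{for } |v|,|w|\le n.
\end{equation}
It implies that the \emph{profile} $I\mapsto C^A(x_I)$ of a tuple is, with logarithmic precision, a \emph{polymatroid}, i.e., a monotone function $f$ such that $f(\varnothing)=0$ and $f(I\cup J)+f(I\cap J)\le f(I)+f(J)$. The linear inequalities true for all polymatroids are called \emph{Shannon-type}. For total oracles much more is true: complexity satisfies the same linear inequalities as Shannon entropy~\cite{hrsv}. One of them is the Zhang--Yeung inequality~\cite{zy} for mutual information,
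$$
2I(x_3:x_4)\le I(x_1:x_2)+I(x_1:x_3,x_4)+3I(x_3:x_4|x_1)+I(x_3:x_4|x_2).
$$
It is not Shannon-type. Indeed, let $f$ be $2$ on singletons, $3$ on all pairs except $\{1,2\}$, and $4$ on the remaining non-empty subsets of $[4]$. For this polymatroid the inequality reads $2\le1$.

We shall see in Section~\ref{sec:examples} that \eqref{eq:kl} can fail for a partial oracle. Our main result is that it can also hold while all the non-Shannon inequalities fail.

\medskip

\textbf{Theorem 1}. \emph{For every partial oracle $Z$ there is a partial oracle $A\ge Z$ such that}

(a) \emph{formula \eqref{eq:kl} holds;}

(b) \emph{for every $s$ and every integer-valued polymatroid $f$ on $[s]$ there are infinitely many $m$ for which some strings $x_1,\dots,x_s$ of length $O(m)$ satisfy}
$$
C^A(x_I)=f(I)\,m+O(\log m)\qquad\text{\emph{for all} } I\subseteq[s].
$$
\emph{Consequently, a linear inequality holds for $C^A$, with error $O(\log n)$ on strings of length at most $n$, if and only if it is Shannon-type.}

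\medskip

The property ``the Zhang--Yeung inequality holds with logarithmic precision'' is Borel and $O(1)$-stable. It is true for total oracles and false for the oracles of Theorem~1, and both kinds occur above any given oracle. So the proposition of~\cite{game} does not extend to partial oracles, even to those that satisfy~\eqref{eq:kl}.

\medskip

\textbf{Proof}. The oracle will keep long independent random strings $x_1,\dots,x_s$. Roughly speaking, it hands $x_K$ to anyone who shows it $f(K)m$ bits of information about $x_K$. A wrong guess hangs the machine, so this information cannot be found by search. We have to arrange the rule so that \eqref{eq:kl} holds for all strings, including those that carry partial information about several $x_i$.

We may assume that $Z$ is total. Throughout this proof $C$ stands for $C^Z$. We use the classical formula
$$
C(a,b|y)=C(a|y)+C(b|a,y)+O(\log r)\qquad\text{for }|a|,|b|\le r,
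$$
whose error term does not depend on $y$. We also need a version of Muchnik's hashing lemma~\cite{muchnik} with constants that do not depend on the number of conditions.

\smallskip

\textbf{Lemma 1}. \emph{Let $r\ge2$, $|x|\le r$, $l\le r$ and $1\le d\le\log r$. For any strings $y_1,\dots,y_d$ there is a string $p$ of length $l$ such that $C(p|x)=O(\log r)$ and}
$$
C(p|y_j)\ge\min\bigl(l,\,C(x|y_j)\bigr)-O(\log r)\qquad\text{\emph{for all} } j.
$$

\textbf{Proof of Lemma 1}. Put $D=2r+2$ and take independent random functions $h_1,\dots,h_D$ from $\{0,1\}^{|x|}$ to $\{0,1\}^l$. A set $S$ \emph{traps} $x'$ if $h_a(x')\in S$ for at least $D/d$ indices $a$. If $\#S=2^k$ and $0\le k\le l-2d$, a given string is trapped with probability at most $2^D(2^{-2d})^{D/d}=2^{-D}$. So the probability that some set of this size traps $2^k$ strings is at most $(2^r2^r2^{-D})^{2^k}=4^{-2^k}$. These bounds sum to less than $1$. Fix the first family of functions for which this happens for no such~$k$.

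Let $k_j=\min(l,C(x|y_j))-\lceil c_0\log r\rceil$ with a large constant $c_0\ge2$, and let $S_j$ be the set of $l$-bit strings $p$ with $C(p|y_j)<k_j$. If $k_j<0$, this set is empty. Otherwise it traps fewer than $2^{k_j}$ strings, and they can be enumerated given $y_j$ and $O(\log r)$ bits. Their complexity given $y_j$ is at most $k_j+O(\log r)<C(x|y_j)$. Thus no $S_j$ traps $x$, and some $p=h_a(x)$ lies outside all the~$S_j$.\eop

\smallskip

\textbf{The oracle}. A point $i$ with $f(\{i\})=0$ can be represented by the empty string, so we consider only integer polymatroids that are positive on non-empty sets. List them so that each appears infinitely often. For the $t$-th entry, a polymatroid $f$ on $[s]$, choose an integer $m=m_t$, put
$$N=(f([s])+1)\,m,$$
and cut an incompressible string of length $sN$ into pieces $x_1,\dots,x_s$ of length $N$. These strings form \emph{block}~$t$. Let $z_t$ be the list of all earlier blocks. We require that
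$$
\log m_t\ge 2^s+f([s])+|z_t|
$$
and that $m_1$ is large. In particular, $m_{t+1}\ge2^{m_t}$, every $x_K$ has length at most $m^2$, and $t$ and subsets of $[s]$ are specified by $O(\log m)$ bits. Incompressibility gives
\begin{equation}\label{eq:random}
C(x_I|x_K)=N\cdot\#(I\setminus K)+O(\log m).
\end{equation}
Here and below the constants in $O(\cdot)$ do not depend on the block.

For a string $u$ of any length and $K\subseteq[s]$ define
\begin{gather*}
\psi(K|u)=f(K)\,m-N\cdot\#K+C(x_K|u),\\
G(u)=\min_K\psi(K|u),\qquad \pi(K|u)=\psi(K|u)-G(u).
\end{gather*}
So $\psi(K|u)$ is about $f(K)m$ minus the information in $u$ about $x_K$. One may think of $\pi(K|u)\ge0$ as the price of $x_K$ for the owner of $u$. Expanding $C(w,x_K|v)$ in two ways, we get
\begin{equation}\label{eq:swap}
\psi(K|v,w)+C(w|v)=\psi(K|v)+C(w|v,x_K)+O(\log(m+|w|)).
\end{equation}

The oracle $A$ answers all questions to $Z$. In addition, it answers a question $(t,i,u)$ with the string $x_i$ of block $t$ if, in this block,
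\begin{equation}\label{eq:rule}
\pi(K|u)>c\log m\qquad\text{for every $K$ that does not contain $i$.}
\end{equation}
All other questions remain unanswered. Here $c$ is a constant large enough for the next two lemmas. The requirements on $c$ do not depend on the blocks, so we choose $c$ before~$m_1$.

\smallskip

\textbf{Lemma 2}. \emph{In each block, $C^A(x_I|v)\le\pi(I|v)+O(\log m)$ for all $I$ and all strings $v$.}

\smallskip

\textbf{Proof of Lemma 2}. Put $\Delta=\lceil2c\log m\rceil\le m$ and $l=\pi(I|v)+\Delta\le m^3$. Apply Lemma~1 to $x_I$ and the $2^s$ conditions $(v,x_K)$, with $r=m^3$. Let $p$ be the resulting string of length $l$, and put
$$
\theta(K)=\psi(K|v)+C(p|v,x_K).
$$
In the rest of this paragraph we omit $O(\log m)$ terms, whose constants do not depend on $c$. By \eqref{eq:swap}, the difference between $\theta(K)$ and $\psi(K|v,p)$ is the same for all $K$. If $K\supseteq I$, then $\theta(K)=\psi(K|v)$, since $p$ is simple given $x_I$. If $K\not\supseteq I$, Lemma~1 leaves two possibilities. Either
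$$
\theta(K)\ge G(v)+l=\theta(I)+\Delta,
$$
or
\begin{align*}
\theta(K)&\ge\psi(K|v)+C(x_I|v,x_K)\\
&=\psi(I\cup K|v)+N\cdot\#(I\setminus K)-\bigl(f(I\cup K)-f(K)\bigr)m\ \ge\ \theta(I\cup K)+m.
\end{align*}

In both cases $\pi(K|v,p)\ge\Delta-O(\log m)>c\log m$. Hence the question $(t,i,(v,p))$ is answered for every $i\in I$, and $p,t,I$ form a description of $x_I$ given $v$.\eop

\smallskip

The next lemma shows that answers already received cannot be used to obtain further ones. This is the purpose of the margin $c\log m$ in~\eqref{eq:rule}.

\smallskip

\textbf{Lemma 3}. \emph{Suppose that $\pi(M|y)=0$ in block $t$ and $C(u|y,x_M)\le\log m$. If the question $(t,i,u)$ is answered, then $i\in M$.}

\smallskip

\textbf{Proof of Lemma 3}. Choose $K$ with $\pi(K|u)=0$. With precision $O(\log m)$,
$$
C(x_{M\cup K}|y)-C(x_M|y)\le C(x_K|y,x_M)\le C(x_K|u,x_{M\cap K})= C(x_K|u)-C(x_{M\cap K}|u).
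$$
Also $f(M\cup K)-f(M)\le f(K)-f(M\cap K)$, and the corresponding differences of cardinalities are equal. Therefore
$$
\psi(M\cup K|y)-\psi(M|y)\le\psi(K|u)-\psi(M\cap K|u)+O(\log m).
$$
The left side is non-negative, so $\pi(M\cap K|u)\le c\log m$ if $c$ is large enough. By \eqref{eq:rule}, the question can be answered only if $i\in M\cap K$.\eop

\smallskip

Now we can determine $C^A$ for all strings.

\smallskip

\textbf{Lemma 4}. \emph{Let $m_t\le n^2<m_{t+1}$, and let $x_K$, $\pi$ and $G$ refer to block $t$. For $|v|,|w|\le n$ we have, with precision $O(\log n)$,}
$$
C^A(w|v)=\min_K\bigl[\pi(K|v)+C(w|v,x_K)\bigr]=C(w|v)+G(v,w)-G(v).
$$

\textbf{Proof of Lemma 4}. The second equality follows from \eqref{eq:swap}, and the upper bound for $C^A(w|v)$ follows from Lemma~2.

For the lower bound, let $p$ be a shortest description of $w$ given $v$ with oracle $A$, so that $|p|\le n+O(1)$. Put $q=(p,z_t)$ and choose $M$ with $\pi(M|v,q)=0$. The decompressor halts on $(p,v)$, so all its questions are answered. Call a question \emph{known} if it is addressed to $Z$, or to a block before $t$, or has the form $(t,i,u)$ with $i\in M$. The answers to known questions can be read from $Z$, $z_t$ and $x_M$ without checking \eqref{eq:rule}.

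We claim that all questions in this computation are known. Otherwise let $(t',i,u)$ be the first one that is not. It is found by simulation, so $C(u|v,q,x_M)=O(1)$. Lemma~3 excludes $t'=t$. If $t'>t$, then $C(u)=O(n+\log m_{t'})=O(\sqrt{m_{t'}})$. By \eqref{eq:random}, in block $t'$ we then have $\psi(K|u)\ge m_{t'}-O(\sqrt{m_{t'}})$ for all non-empty $K$, while $\psi(\varnothing|u)=O(1)$. So $\pi(\varnothing|u)=0$ in that block, and the question is not answered. This proves the claim.

It follows that $C(w|v,q,x_M)=O(1)$. Choose $K_0$ with $\pi(K_0|v)=0$. With precision $O(\log n)$,
$$
\pi(M|v)+C(w|v,x_M)\le\pi(M|v)+C(q|v,x_M)\le\pi(K_0|v)+C(q|v,x_{K_0})\le|p|.
$$
The middle inequality follows from \eqref{eq:swap}, since $M$ minimizes $\psi(\,\cdot\,|v,q)$. The last one holds because $|z_t|\le\log m_t\le2\log n$.\eop

\smallskip

To get (a), apply the second expression of Lemma~4 to $C^A(v)$, $C^A(w|v)$ and $C^A(v,w)$, with a common bound on the lengths. The terms with $G$ cancel up to $O(1)$, and the classical formula remains. To get (b), take a block for $f$ and put $n=m^2$. By \eqref{eq:random}, $\pi(K|\Lambda)=f(K)m+O(\log m)$. So the first expression gives, with precision $O(\log m)$,
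$$
C^A(x_I)=\min_K\bigl[f(K)\,m+N\cdot\#(I\setminus K)\bigr]=f(I)\,m.
$$
Finally, (a) implies all Shannon-type inequalities. Any other inequality is violated by an integer polymatroid, because polymatroids form a rational polyhedral cone. By (b) it fails for $C^A$ by an amount linear in the lengths. Theorem~1 is proved.\eop

\section{Discussion}
\label{sec:discussion}

Some comments on the context and the scope of the theorem are in order.

\medskip
\textbullet\quad
It is known that the theory of Turing cones does not carry over to partial information; see~\cite{nakid} for the enumeration degrees. Basic principles of computability, such as the existence of universal functions, can fail for enumeration oracles~\cite{gkms}, and Miller and Soskova~\cite{miller-soskova} studied randomness relative to such oracles. In higher computability, oracles that defeat order-dependent constructions were built by Bienvenu, Greenberg and Monin~\cite{bgm}.

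For Kolmogorov complexity itself, the closest results concern resource bounds. Polynomial-time symmetry of information fails relative to some oracles~\cite{lee-rom}. In polynomial space it holds, and so do all entropy inequalities~\cite{space}. We know of no earlier version of Kolmogorov complexity that was shown to satisfy the Kolmogorov--Levin formula and to violate an entropy inequality.

\medskip
\textbullet\quad
Two ingredients of the proof are borrowed. Lemma~1 is Muchnik's argument~\cite{muchnik} with attention paid to the constants. The minimum over $K$ is modelled on the convolution of submodular functions; see~\cite{matus} for its use with entropies.

\medskip
\textbullet\quad
The oracle of Theorem~1 also satisfies Muchnik's theorem on conditional codes: for $|v|,|w|\le n$ there is a string $p$ of length $l=C^A(w|v)$ such that $C^A(p|w)$ and $C^A(w|p,v)$ are $O(\log n)$. Indeed, take the block that Lemma~4 assigns to length $2n$, and apply Lemma~1 to $w$ and the conditions $(v,x_K)$. Then $p$ is simple given $w$, and the first expression of Lemma~4 gives $C^A(p|v)\ge l-O(\log n)$. Now \eqref{eq:kl} gives $C^A(w|p,v)=O(\log n)$.

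So no non-Shannon inequality can be derived from symmetry of information, Muchnik's theorem, the counting bound, the existence of shortest descriptions and non-growth of complexity under algorithms, even when all of them are used together.

\medskip
\textbullet\quad
The game arguments of~\cite{game} let a winning strategy play against an enumeration of the optimal decompressor. This uses two things: all programs are run in parallel, and their results arrive in a reproducible order. A partial oracle takes away both. In Section~\ref{sec:examples} we give back the first one only. The game of~\cite{game} has two forms, with decompressors and with Levin's upper bounds, and they then lead to different complexities $C^A$ and $L^A$. The table lists the generators of the linear inequalities for unconditional complexities that hold, with logarithmic precision, throughout each class of oracles.

\begin{center}
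\begin{tabular}{l|l|l}
 & all partial oracles & those satisfying \eqref{eq:kl}\\ \hline
$C^A$ & monotonicity, subadditivity & Shannon-type inequalities\\
$L^A$ (where defined) & Shearer's inequalities & all entropy inequalities
\end{tabular}
\end{center}

\noindent In the second row \eqref{eq:kl} is understood for $L^A$.

\medskip
\textbullet\quad
Part (b) of Theorem~1 is proved only for a sparse set of scales $m$. The proof also relies on the decompressor asking its questions one at a time. We do not know whether the oracle in that theorem can be chosen so that parallel questions do not help decompressors, as is the case for the oracle of Theorem~3 below.

\section{Examples}
\label{sec:examples}

Without \eqref{eq:kl}, conditional complexities have to be treated as separate quantities. Fix $s$. A \emph{term} is a pair $e=(I|J)$ of disjoint subsets of $[s]$ with $I\ne\varnothing$, and from now on a profile is a vector indexed by terms. For arbitrary $I,J$ we put $f(I|J)=f(I\setminus J\,|J)$ and $f(\varnothing|J)=0$. Vectors are compared coordinatewise. We use three cones.

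The cone $\mathcal S$ is defined by the \emph{composition rules}
\begin{gather*}
f(I|J)\le f(I'|J')\quad\text{for } I\subseteq I',\ J'\subseteq J,\\
f(I\cup I'|J)\le f(I|J)+f(I'|I\cup J).
\end{gather*}
Programs can be run one after another, so every $C^A$ obeys these rules with logarithmic precision.

The cone $\mathcal H$ is the closure of the set of entropy profiles $(I|J)\mapsto H(\xi_I|\xi_J)$ of random variables with finite ranges. It is a convex cone~\cite{zy97}.

The cone $\mathcal M$ consists of the coordinatewise maxima of finite families of vectors from $\mathcal H$. A \emph{one-term inequality} has the form $a\,h(e)\le\sum_{e'}\lambda_{e'}h(e')$ with non-negative coefficients. Such inequalities are preserved by maxima, so those true for entropy are true on $\mathcal M$. In particular, $\mathcal M\subseteq\mathcal S$.

\subsection*{Parallel questions and Levin's restriction}

A set is \emph{$A$-enumerable} if it is the image of the graph of $A$ under an enumeration operator. In other words, an algorithm lists rules of the form ``if these finitely many questions get these answers, include this element''.

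A \emph{table} is a set $T$ of triples $(k,y,x)$, where $k\ge0$ is an integer, with at most $2^k$ triples for each pair $(k,y)$. Put $L_T(x|y)=\min\{k:(k,y,x)\in T\}$. If some $A$-enumerable table makes this function minimal up to $O(1)$, we denote the function by $L^A$ and say that $L^A$ is defined. In that case $L^A\le C^A+O(1)$. For total oracles $L^A$ is defined and equals $C^A+O(1)$; this is Levin's description of complexity~\cite{levin}.

\medskip

\textbf{Theorem 2}. \emph{Suppose that $L^A$ is defined. Then the $L^A$-profile of any $s$ strings of length at most $n$ is within $O(\log n)$ of $\mathcal M$. If moreover $L^A$ satisfies \eqref{eq:kl}, then it satisfies every linear entropy inequality with error $O(\log n)$.}

\medskip

The argument adapts that of~\cite{hrsv}. The special role of one-term inequalities appears already in their combinatorial interpretation~\cite{rsv}.

\smallskip

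\textbf{Proof}. For a set $S$ of $s$-tuples, let $\deg_{(I|J)}S$ be the largest number of different $I$-projections among tuples with a common $J$-projection. Let $(k_e)$ be the profile in question, and fix a term $e_0=(I|J)$. Consider all sets $S$ of tuples of strings of length at most $n$ such that $\deg_eS\le2^{k_e+1}$ for every $e$. Let $d$ be the maximum of $\deg_{e_0}S$ over these sets. It is computable from the parameters $n,(k_e),e_0$, which we encode by an integer $\nu\ge2$ with $\log\nu=O(\log n)$.

One such set consists of all tuples whose profile is at most $(k_e)$. It is $A$-enumerable uniformly in $\nu$. For each of its elements $x$ take the triple $(\lceil\log d+2\log\nu\rceil,x_J,x_I)$. Since $\sum_{\nu\ge2}\nu^{-2}<1$, these triples, for all values of the parameters, form a table. Hence $k_{e_0}\le\log d+O(\log n)$.

Now take a set $S$ that attains $d$, and choose in it $d$ tuples with a common $J$-projection and different $I$-projections. The uniform distribution on them has an entropy profile $h$ with $h(e_0)=\log d$ and $h(e)\le k_e+1$ for all $e$. The maximum of these vectors over all $e_0$ is within $O(\log n)$ of~$(k_e)$.

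For the second claim, use the chain rule to write the inequality with unconditional terms only and with non-negative coefficients on both sides. On the smaller side replace each $H(\xi_I)$ by $H(\xi_{[s]})-H(\xi_{[s]\setminus I}|\xi_I)$, and move the conditional terms across. The result is a one-term inequality, so it holds for $L^A$. Formula \eqref{eq:kl} allows us to undo the substitutions.\eop

\subsection*{An oracle that hides the order of moves}

A \emph{decompressor} can be viewed as a set $D$ of triples $(p,y,x)$ with at most one triple for each pair $(p,y)$. It defines $C_D(x|y)=\min\{|p|:(p,y,x)\in D\}$. We show that profiles obey no restrictions other than those found so far.

\medskip

\textbf{Theorem 3}. \emph{For every partial oracle $Z$ there is a partial oracle $A\ge Z$ such that}

(a) \emph{$L^A$ is defined, and $C^A\le C_D+O(1)$ for every $A$-enumerable decompressor $D$;}

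(b) \emph{for every $s$ and all $f\in\mathcal S$, $g\in\mathcal M$ with $g\le f$ there are tuples of strings of length $O(m)$, for $m$ in some infinite set, such that for all terms}
$$
C^A(x_I|x_J)=f(I|J)\,m+o(m),\qquad L^A(x_I|x_J)=g(I|J)\,m+o(m).
$$

\medskip

The proof uses a finite game with parameters $s,f,g$, a number $\delta\in(0,1/2)$ and a large integer $m$. Let $N=\lceil(1+\max f)m\rceil$. A \emph{position} $P$ is a disjoint union of a decompressor and a table; it defines two functions $C_P$ and $L_P$. Let $U$ be the finite set of all triples $(p,x_J,x_I)$ and $(k,x_J,x_I)$, where $|p|,k\le N$ and $x$ is a tuple of $N$-bit strings. Bob enumerates a position $P\subseteq U$, and Alice enumerates a position $P'\subseteq U$. Alice loses if, in the limit, some tuple $x$ satisfies for every term $e=(I|J)$
\begin{align*}
C_P(x_I|x_J)&\le(f(e)+2\delta)m,& L_P(x_I|x_J)&\le(g(e)+2\delta)m,\\
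C_{P'}(x_I|x_J)&>(f(e)-\delta)m,& L_{P'}(x_I|x_J)&>(g(e)-\delta)m.
\end{align*}

Suppose that Alice's final position is a function $\Phi(P)$ of Bob's final position and does not depend on the order of his moves. Then $\Phi$ is monotone under inclusion: Bob can play $P$, wait for $\Phi(P)$, and then continue to any larger position. We call any monotone map from positions in $U$ to positions in $U$ a \emph{rule}.

\smallskip

\textbf{Lemma 5}. \emph{If $m$ is large enough, every rule loses against some position.}

\smallskip

We first derive the theorem from this lemma.

\smallskip

\textbf{How the oracle is built}. A sequence $\mathbf P=(P_0,P_1,\dots)$ of positions, called \emph{columns}, defines a partial oracle $A_{\mathbf P}$. It includes $Z$. It answers $(i,p,y)$ with $x$ if $(p,y,x)$ is in the decompressor of $P_i$, and answers $(i,k,y,x)$ with $\Lambda$ if $(k,y,x)$ is in the table of $P_i$. We merge the columns into one position $\mathbf P^*$ by replacing $p$ with $0^i1p$ and $k$ with $k+i+1$ in column~$i$.

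At each stage we have a number $j$ and a map $\Psi$. This map takes an arbitrary \emph{tail} of positions $\mathbf Q=(Q_j,Q_{j+1},\dots)$ and completes it to a sequence of positions by supplying the first $j$ columns. It is monotone and has finite use: every triple of $\Psi(\mathbf Q)$ is produced by some finite part of $\mathbf Q$. Its values are called \emph{candidates}. Initially $j=0$ and $\Psi$ is the identity. Each stage shrinks the set of candidates. One way to do this is to \emph{freeze} finitely many initial columns of the tail, i.e., to fix their values and increase $j$.

The least candidates $\Psi(\varnothing,\varnothing,\dots)$ grow from stage to stage. Let $\mathbf P$ be their union and $A=A_{\mathbf P}$. By finite use, the set of candidates of each stage is closed under increasing unions, so $\mathbf P$ is a candidate at every stage. There are two kinds of stages.

\emph{A stage for an enumeration operator $\Gamma$.} We regard $\Gamma$ as acting on sequences, through the graphs of their oracles. Suppose that $\Gamma(\Psi(\mathbf Q))$ is not a position for some $\mathbf Q$. Then this happens for a finite $\mathbf Q$, and we freeze its columns up to the last non-empty one. The violation persists for all remaining candidates. Otherwise, for every shorter tail $\mathbf Q'=(Q_{j+1},\dots)$ put
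$$
R_0=\varnothing,\qquad R_{k+1}=\Gamma(\Psi(R_k,\mathbf Q')),\qquad R=\textstyle\bigcup_kR_k.
$$
The $R_k$ are increasing positions, so $R$ is a position and $R=\Gamma(\Psi(R,\mathbf Q'))$. Replace $\Psi$ by the map $\mathbf Q'\mapsto\Psi(R,\mathbf Q')$, which is again monotone and has finite use. Column $j$ of every remaining candidate now equals the value of $\Gamma$ on that candidate.

These stages make every $A$-enumerable position a column of $\mathbf P$. So both parts of $\mathbf P^*$ are optimal, and $L^A=L_{\mathbf P^*}+O(1)$. The decompressor of $\mathbf P^*$ is computed with one question to $A$, and the decompressor that defines $C^A$ is $A$-enumerable. Hence $C^A=C_{\mathbf P^*}+O(1)$, and (a) follows.

\emph{A stage for $s,f,g,\delta$.} Choose $m$ large enough for Lemma~5 and such that $j+1\le\delta m$. For a position $P\subseteq U$ and $l>j$, consider the finite tails $\mathbf Q$ with $Q_j=P$ and $Q_i=\varnothing$ for $j<i<l$. Let $\Phi_l(P)$ be the union of the sets $\Psi(\mathbf Q)^*\cap U$ over all these tails. It is monotone in $P$ and decreases with $l$. As $U$ is finite, there is $l_0$ such that $\Phi_l$ is the same map $\Phi$ for all $l\ge l_0$.

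For each triple in $\Phi(P)$, in turn, choose a tail that produces it and whose non-empty columns (other than column $j$) lie beyond $l_0$ and beyond all columns used before. The union $\mathbf Q_P$ of these tails and of $(P,\varnothing,\varnothing,\dots)$ is a finite tail of positions, and $\Psi(\mathbf Q_P)^*\cap U=\Phi(P)$. So $\Phi(P)$ is a position, and $\Phi$ is a rule.

By Lemma~5 this rule loses against some $P$, on some tuple $x$. Freeze the columns of $\mathbf Q_P$ up to a point beyond $l_0$ and beyond its last non-empty column. By finite use, $\mathbf P^*\cap U=\Phi(P)$, while $P$ is column $j$ of $\mathbf P$. So the two profiles of $x$ with respect to $\mathbf P^*$ are within $3\delta m$ of $fm$ and~$gm$.

We run such a stage for every $s$, every $(f,g)$ in a countable dense set of admissible pairs, and every rational $\delta\in(0,1/2)$. This gives (b).

\smallskip

\textbf{Why every rule loses} (proof of Lemma~5). Let $r$ be the number of terms, and put $a_e=\lceil(f(e)+\delta)m\rceil$ and $b_e=\lceil(g(e)+\delta)m\rceil$. A \emph{seed} $\sigma$ consists of a tuple $x$ of $N$-bit strings and a \emph{name} $p_e\in\{0,1\}^{a_e}$ for every term $e$. Its position $P_\sigma$ consists of the triples
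$$
(\bar e p_e,x_J,x_I)\quad\text{and}\quad(b_e,x_J,x_I)\qquad\text{for all } e=(I|J),
$$
where $\bar e$ is a code of $e$ of fixed length. This position meets Bob's bounds at $x$.

Suppose that a rule $\Phi$ never loses. Then for each seed, $\Phi(P_\sigma)$ breaks one of the $2r$ lower bounds at $x$. One of these bounds, say for the term $e_0=(I|J)$, is broken for a fraction at least $\rho=1/(2r)$ of all seeds. Call these seeds \emph{good}.

\emph{Case 1: it is the bound for $L$.} Take $h\in\mathcal H$ with $h\le g$ and $h(e_0)=g(e_0)$. For large $m$ there is a finite set $S$ of $s$-tuples such that $|\log\deg_eS-h(e)m|\le\delta m/2$ for all $e$. (This is the method of types: approximate $h$ by the profile of a distribution, and take all sequences of $m$ outcomes with fixed frequencies close to that distribution.) Keep only $\deg_{e_0}S$ tuples of $S$, with a common $J$-projection and different $I$-projections. Their number is at most~$2^N$.

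For each coordinate, map its values to $N$-bit strings by a random injection. For each term $e=(I'|J')$ and each $J'$-projection, give names to the accompanying $I'$-projections by a random injection into $\{0,1\}^{a_e}$; there are enough names because $h\le g\le f$. All the choices are independent, so each tuple becomes a uniformly distributed seed. Fix choices for which a fraction at least $\rho$ of these seeds are good.

The union $P$ of their positions is a position. Indeed, the names do not collide, and each pair $(k,y)$ occurs in at most $r2^{k-\delta m/2}$ triples of the table. By monotonicity, at least $\rho2^{(g(e_0)-\delta/2)m}$ strings $x_I$ satisfy $L_{\Phi(P)}(x_I|x_J)\le(g(e_0)-\delta)m$ with the same $x_J$. For large $m$ no table allows this.

\emph{Case 2: it is the bound for $C$.} We can fix $x_J$ and a description $q$ so that the set $X$ of seeds with $(q,x_J,x_I)\in\Phi(P_\sigma)$ has density at least
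$$\gamma=\rho\,2^{-(f(e_0)-\delta)m-1}$$
among the seeds with this $x_J$. We now fix further coordinates of the seeds, restricting $X$ accordingly. Density is always measured among the seeds that have the values fixed so far. Let $K$ be the set of indices of fixed strings (initially $J$), and let $E$ be the set of terms with fixed names (initially empty). Put $\kappa=s+r+1$, and repeat the following steps while one of them applies.

(i) If some $(I'|J')\in E$ has $J'\subseteq K$ and $I'\not\subseteq K$, fix $x_{I'\setminus K}$ to its most frequent value in $X$. The density does not decrease.

(ii) If a free name $p_e$ takes some value with frequency more than $1/\kappa$ in $X$, fix it to that value. The density is multiplied by at least $2^{a_e}/\kappa$.

The final density is at least $\gamma\kappa^{-r}\prod_{e\in E}2^{a_e}$ and at most $1$. So $\sum_{e\in E}f(e)<f(e_0)$ for large $m$. Each term is used in step (i) at most once, and the composition rules give $f(K|J)\le\sum_{e\in E}f(e)$. Hence $I\not\subseteq K$.

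In the final set $X$, any value of a free name has frequency at most $1/\kappa$. Any value of a free string has frequency at most $2^{-N}\kappa^r/\gamma\le1/\kappa$. So with positive probability two independent random seeds $\sigma,\sigma'\in X$ differ in all free coordinates. Take such a pair, with tuples $x$ and $x'$.

The set $P=P_\sigma\cup P_{\sigma'}$ is a position. Its table has at most $2r$ triples, all with $k\ge\delta m$. If the seeds have the same name and the same condition for a term $(I'|J')$, then this term is in $E$ and $J'\subseteq K$. Since step (i) does not apply, $I'\subseteq K$, and the two triples coincide. But $\Phi(P)$ contains both $(q,x_J,x_I)$ and $(q,x_J,x'_I)$, where $x_I\ne x'_I$. This contradiction proves Lemma~5 and Theorem~3.\eop

\subsection*{The inequalities that survive}

We can now complete the table of Section~\ref{sec:discussion}. Inequalities are understood with error $O(\log n)$ for strings of length at most $n$.

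\medskip

\textbf{Corollary}. \emph{Let $Z$ be any partial oracle.}

(a) \emph{A linear inequality holds for $C^A$ for all $A\ge Z$ if and only if it is a non-negative combination of the composition rules.}

(b) \emph{It holds for $L^A$ for all $A\ge Z$ such that $L^A$ is defined if and only if it is a sum of one-term inequalities true for entropy.}

\medskip

\textbf{Proof}. We have already seen that both conditions are sufficient. By Theorem~3 for the pairs $(f,0)$, an inequality as in (a) is true on $\mathcal S$, and Farkas' lemma applies.

By Theorem~3 for the pairs $(g,g)$, an inequality as in (b) is true on $\mathcal M$. Write it as $a\cdot g\le b\cdot g$, where $a,b\ge0$ have disjoint supports. For an arbitrary vector $g\ge0$ put
$$
\mu_e(g)=\max\{h(e):h\in\mathcal H,\ h\le g\}.
$$
Then $\mu(g)\in\mathcal M$ and $\mu(g)\le g$, so $a\cdot\mu(g)\le b\cdot g$. The sets of pairs of vectors
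$$\mathcal K_e=\{(g,\tau):g\ge0,\ \tau_e\le\mu_e(g)\}$$
are convex cones with a common interior point $(\mathbf1,-\mathbf1)$. The linear form $b\cdot g-a\cdot\tau$ is non-negative on their intersection. For convex cones with a common interior point, such a form is a sum of forms that are non-negative on the individual cones \cite[Corollary~16.4.2]{rockafellar}. The form for $\mathcal K_e$ cannot involve the other coordinates of $\tau$, so it equals $\lambda^e\cdot g-a_e\tau_e$, where $\sum_e\lambda^e=b$. Substituting $(g,0)$ shows that $\lambda^e\ge0$. Substituting $(h,h)$ with $h\in\mathcal H$ shows that $a_eh(e)\le\lambda^e\cdot h$ is true for entropy.\eop

\smallskip

For inequalities without conditions the answer is explicit. If $\varphi$ is a monotone subadditive set function with $\varphi(\varnothing)=0$, then $f(I|J)=\varphi(I\setminus J)$ belongs to $\mathcal S$. So in (a) only the consequences of monotonicity and subadditivity remain.

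In (b), the vectors $\lambda^e$ then involve only unconditional terms. An inequality $H(\xi_I)\le\sum_K\lambda_KH(\xi_K)$ with $\lambda_K\ge0$ is true exactly when $\sum_{K\ni i}\lambda_K\ge1$ for all $i\in I$. Sufficiency is Shearer's lemma~\cite{shearer}, and necessity is seen by making all variables except $\xi_i$ constant. These inequalities (including the trivial ones with $I=\varnothing$) are the generators.

For instance, let $A$ be the oracle of Theorem~3. The inequality
$$
2L^A(x,y,z)\le L^A(x,y)+L^A(x,z)+L^A(y,z)+O(\log n)
$$
is true, but it is false for $C^A$: take $\varphi$ equal to $1$ on singletons and pairs and to $2$ on the triple. The pair $(f,g)=(\mathbf1,0)$ gives strings with $C^A(x)=m+o(m)$ and $L^A(x)=o(m)$, so the two forms of the game in~\cite{game} are no longer equivalent. Finally, $\mathbf1\in\mathcal M$, since it is the maximum of the profiles in which one variable is a fair bit and the others are constant. So there are pairs for which $C^A(x)$, $C^A(y|x)$ and $C^A(x,y)$ are all $m+o(m)$, and the same holds for $L^A$. The Kolmogorov--Levin formula then fails by a factor of two, the largest possible.

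\end{document}
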